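# Fast Equilibrium under Random Reshuffling: A Threshold for SGD with Normalization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Equilibrium Conjecture predicts that SGD on a scale-invariant loss, with learning rate $\eta$ and weight decay $\lambda$, forgets its initialization in $\widetilde O(1/(\eta\lambda))$ steps. Existing proofs use noise that is drawn afresh at every step. We study random reshuffling, where each epoch visits $n$ fixed losses once, so that the noise sums to zero. We assume that the losses are smooth, that the minimizing directions form a compact, connected, non-degenerate manifold, that training starts in its basin, and that the noise generates all tangent directions.

As $\eta\lambda\to0$ with $\eta=O(\lambda)$ and $\lambda=O(1)$, we prove the conjecture whenever $n\eta\lambda$ is bounded below. For $\eta=\lambda$, this condition is also necessary for mixing in $O(1/(\eta\lambda))$ steps. If, in addition, the limiting drift has two stable directions and $n\eta\lambda$ tends to a small $\tau>0$, the mixing time is $e^{\Theta(1/\tau)}/(\eta\lambda)$. At the threshold, the iterates converge to a diffusion driven by Brownian bridges.

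## 1 Introduction

When a network has many minimizers, the training algorithm chooses among them, and this choice continues long after the training loss has flattened. Normalization layers make the loss *scale invariant*: $L(aw)=L(w)$ for $a>0$. Such networks are trained by SGD with weight decay (SGD+WD),

$$w_{k+1}=(1-\eta\lambda)w_k-\eta\nabla L_{\xi_k}(w_k),\qquad L=\frac1n\sum_{i=1}^nL_i.\tag{1}$$

Li, Wang and Yu [1] described the late phase of (1) for independent indices $\xi_k$. The component of the gradient noise along the manifold of minimizers builds up into a diffusion, which erases the initialization on the time scale $1/(\eta\lambda)$.

Multi-epoch training usually draws its indices differently. Under *random reshuffling*, each epoch of $n$ steps runs through a new uniform permutation of $\{1,\dots,n\}$. The noise terms $\nabla L_i-\nabla L$ of an epoch then add up to zero, so the sum that drives the diffusion of [1] is reset after every epoch. This raises the question:

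> *Does a normalized network still forget its initialization when the order of the data is the only source of randomness?*

### 1.1 Our Results

The prediction to be tested is the following.

**Conjecture 1.1** (Fast Equilibrium; Li, Lyu and Arora [2])**.** After $\widetilde O(1/(\eta\lambda))$ steps, the law of the output of a normalized network is nearly independent of its initialization.

The output depends only on the direction $\bar w=w/|w|$, so we study the law of $\bar w_k$. The answer is governed by

$$\tau=n\eta\lambda,$$

the amount of weight decay in one epoch.

**Theorem 1.2** (Informal version of Theorem 5.4 and Corollary 6.3)**.** *Suppose the losses are smooth and the minimizing directions form a compact, connected, non-degenerate manifold of positive dimension. Suppose the noise generates all its tangent directions and training starts in its basin. Let $\eta\lambda\to0$, with $L$ fixed and the distribution of the $L_i$ convergent.*

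1. *If $\eta=O(\lambda)$, $\lambda=O(1)$ and $\tau\ge\tau_0>0$, reshuffled SGD+WD mixes within $\big(\frac14\ln_+\frac\lambda\eta+e^{O(1+1/\tau_0)}\big)/(\eta\lambda)$ steps. It stays mixed until step $\exp((\eta\lambda)^{-1/4})$.*
2. *For $\eta=\lambda$, the worst-case mixing time is $O(1/(\eta\lambda))$ if and only if $\liminf\tau>0$.*
3. *If $\eta=\lambda$, the limiting drift has two stable directions, and $\tau$ tends to a small $\tau_*>0$, the worst-case mixing time is $e^{\Theta(1/\tau_*)}/(\eta\lambda)$.*

Our **main contributions** are these.

1. We prove fast equilibrium for reshuffled SGD+WD (Theorem 5.4). The condition on the noise is the one used in [1] for independent sampling. We require more smoothness than [1], but no analyticity.
2. We identify the dynamics when $\tau$ has a finite positive limit (Theorem 4.2). Its equilibrium can depend on that limit (Corollary 6.4), whereas the equilibrium of [1] involves no hyperparameter.
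3. We show that the threshold, and the exponential dependence on $1/\tau$, cannot be improved in general (Theorem 6.2). For a fixed dataset, a landscape that mixes fast by [1] can need $e^{\Omega(1/(\eta\lambda))}$ steps under reshuffling (Example 6.5).

The threshold lies in a practical range. The CIFAR-10 values $\eta=0.8$ and $\lambda=5\cdot10^{-4}$ of [1] give $\tau\approx0.16$ for batches of size 128.

## 2 Preliminary

**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^D$, $|\cdot|$ for Euclidean, Hilbert and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. $W_1$ is the Wasserstein distance between laws. Limits are taken along a sequence of problems $(\eta,\lambda,n,L_1,\dots,L_n)$ with $n\ge2$ and $\eta\lambda\to0$. Constants $C,c>0$ may change between lines and never depend on $\eta,\lambda,n$.

Set $h=\sqrt{\eta\lambda}$, $x_k=(\lambda/\eta)^{1/4}w_k$, $G_i=L_i-L$ and $G_{(k)}=G_{\xi_k}$. As in [1], scale invariance turns (1) into

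$$x_{k+1}=(1-h^2)x_k-h\nabla L(x_k)-h\nabla G_{(k)}(x_k).\tag{2}$$

We have $\bar x_k=\bar w_k$ and $\tau=nh^2$. The following assumptions hold throughout.

**Assumption 2.1** (Landscape)**.** $L$ is scale invariant, $C^\infty$ away from $0$, and fixed along the sequence. The cone $\Gamma$ is a smooth manifold of local minimizers of $L$, on which $\operatorname{rank}\nabla^2L=\operatorname{codim}\Gamma$. The manifold $\Gamma_1=\Gamma\cap\mathbb S$ is compact, connected, without boundary, and of positive dimension.

**Assumption 2.2** (Data)**.** The $G_i$ are scale invariant. For each $j$, their $C^j(\mathbb S)$ norms are bounded uniformly along the sequence. Their empirical distribution converges weakly to a law $\nu$ on $C^\infty(\mathbb S)$.

A fixed dataset of smooth losses satisfies Assumption 2.2, also when every sample is repeated equally often. For $y\in\Gamma$, let $P=P(y)$ be the orthogonal projection onto $T_y\Gamma$, and put $Q=I-P$ and $H=\nabla^2L(y)$.

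**Assumption 2.3** (Controllability)**.** The vector fields $P\nabla G$ on $\Gamma_1$, for $G\in\operatorname{supp}\nu$, and their iterated Lie brackets span every tangent space of $\Gamma_1$.

This is Assumption F.8 of [1], which is weaker than its Assumption 5.2.

Let $\Phi(x)$ be the limit of the gradient flow of $L$ from $x$, and let $U$ be the open cone on which $\Phi(x)\in\Gamma$. The map $\Phi$ is smooth on $U$ [13]. By [1, 3], it is 1-homogeneous and satisfies $|\Phi(x)|=|x|$ and $\partial\Phi\,\nabla L=0$. On $\Gamma$ we have $\partial\Phi=P$.

We regard the $G_i$ as elements of a Sobolev Hilbert space $\mathcal H\subset C^4(\mathbb S)$, extended by scale invariance. With $G\sim\nu$, define

$$\mathcal C=\mathbb E[G\otimes G],\qquad \Sigma(x)=\mathbb E[\nabla G(x)\nabla G(x)^\top].$$

Define the operator $F(x):\mathcal H\to\mathbb R^D$ by $F(x)G=\partial\Phi(x)\nabla G(x)$.

Let $\beta$ be the restriction of $\operatorname{tr}\Sigma$ to $\Gamma_1$. Write $[\beta_-,\beta_+]$ for its range and put $\omega=\beta_+-\beta_-$. We have $\beta_->0$, because all the fields in Assumption 2.3 and their brackets would vanish at a zero of $\beta$. For a compact interval $\mathcal J\subset(0,\infty)$ containing $[\beta_-/2,\beta_+/2]$, let $\Gamma_{\mathcal J}=\{y\in\Gamma:|y|^4\in\mathcal J\}$.

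All drifts below belong to one family. For $y\in\Gamma$ and a matrix $\Psi$ with $P\Psi=P$, put

$$b_\Psi(y)=-y+\tfrac12\mathbb E\Big[\partial^2\Phi(y)\big[(I-\Psi)\nabla G,\nabla G\big]-P\,\nabla^2G\,\Psi\nabla G\Big].\tag{3}$$

**Lemma 2.4.** *The vector $b_\Psi(y)$ is tangent to $\Gamma$, and $\langle y,b_\Psi(y)\rangle=-|y|^2+\frac12\operatorname{tr}\Sigma(y)$. The field $b_I$ is the negative gradient on $\Gamma$ of $\frac12|y|^2+\frac14\operatorname{tr}\Sigma(y)$.*

## 3 Warm-up: Staying Near the Manifold

Reshuffled noise is biased given the past, but the bias is small until the epoch is almost over.

**Lemma 3.1.** *Let a list of Hilbert space vectors, of norm at most $B$ and with mean $\mu$, be revealed in uniformly random order $V_{(0)},V_{(1)},\dots$. Let $r_k$ be the number of vectors unrevealed before step $k$, and let $\bar V_k$ be their mean. For $p\ge2$, we have $\|\bar V_k-\mu\|_p\le CB\sqrt{p/r_k}$. For predictable operators $A_k$ with $a_k=\|A_k\|_{2p}$,*

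$$\Big\|\max_l\Big|\sum_{k<l}A_k(V_{(k)}-\mu)\Big|\Big\|_p\le CB\sqrt p\,\Big[\Big(\sum_k a_k^2\Big)^{1/2}+\sum_k\frac{a_k}{\sqrt{r_k}}\Big].$$

*The same holds for consecutive, independently shuffled lists, with $\mu$ and $r_k$ referring to the current list.*

This controls the norm of the iterates and their distance from $\Gamma$. Put $k_{\max}=e^{1/\sqrt h}$, and let $k_1$ be the least $k\ge0$ with $(1-h^2)^k|x_0|\le1$.

**Lemma 3.2.** *Let $\bar x_0$ lie in a compact subset of $U$, let $|x_0|\ge a>0$, and let $\tau\ge\tau_0>0$. There is an interval $\mathcal J$, independent of $\tau_0$, with the following property. For every $\delta>0$, with probability tending to one uniformly in $x_0$,*

$$|x_k|^4\in\mathcal J\quad\text{and}\quad\operatorname{dist}(\bar x_k,\Gamma_1)\le\delta\qquad\text{for all }k_1+h^{-2}\le k\le2k_{\max}.$$

*If $\bar x_0\in\Gamma_1$, the distance bound holds from $k=0$.*

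## 4 Limiting Diffusion at the Threshold

**Challenges.** The iterates form a Markov chain only when sampled at epoch ends. Within an epoch, the current parameter is correlated with the data still to come. When $\tau\to\infty$, an epoch is much longer than the claimed mixing time, so we cannot wait for the next epoch to remove this correlation.

**Our strategy.** We cut epochs into blocks and condition on which samples fall in each block. The orders within the blocks remain independent and uniform. We show that these orders alone cause mixing.

Given $s>0$ and $\Delta_1,\Delta_2,\ldots\in\mathcal H$, let $Z$ be the Brownian motion in $\mathcal H$ with covariance $\mathcal C$, *pinned* so that $Z(js)-Z((j-1)s)=\Delta_j$. On each block, $Z$ is a linear function plus an independent Brownian bridge. It is a continuous semimartingale. Consider the Itô equation

$$dY=\Big(-Y+\tfrac12\partial^2\Phi(Y)[\Sigma(Y)]\Big)dt-F(Y)\,dZ,\qquad Y(0)\in\Gamma.\tag{4}$$

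Its coefficients are locally Lipschitz, so it has a unique local solution [18]. Its Stratonovich drift on $\Gamma$ is $b_P$. By Lemma 2.4, the solution stays on $\Gamma$. In the coordinates $\theta=\bar Y$ and $\gamma=|Y|^4$,

$$d\gamma=(2\beta(\theta)-4\gamma)\,dt,\qquad d\theta=\gamma^{-1}a(\theta)\,dt-\gamma^{-1/2}F(\theta)\,dZ,\tag{5}$$

where $a(\theta)=\frac12(\partial^2\Phi(\theta)[\Sigma(\theta)]-\beta(\theta)\theta)$. Hence $\Gamma_{\mathcal J}$ is invariant and the solution is global.

**Proposition 4.1.** *Run (2) through a fixed number of blocks. Block $j$ is a given list of $m_j$ functions $G$ obeying the bounds of Assumption 2.2, visited in an independent uniform order. Suppose*

$$m_jh^2\to s,\qquad h\sum_{\text{block }j}G\to\Delta_j,\qquad\frac1{m_j}\sum_{\text{block }j}G\otimes G\to\mathcal C.$$

*Suppose also that $x_0\to y\in\Gamma$ and that $\max_k\operatorname{dist}(x_k,\Gamma)\to0$ in probability. Then $x_{\lfloor t/h^2\rfloor}$ converges in law, in the uniform metric, to the solution of (4) from $y$.*

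Taking the epochs as blocks and applying Lemma 3.2 gives the limit of the algorithm.

**Theorem 4.2.** *If $x_0=y\in\Gamma$ and $\tau\to\tau_*\in(0,\infty)$, then $x_{\lfloor t/(\eta\lambda)\rfloor}$ converges in law, uniformly on bounded time intervals, to the solution of (4) with $s=\tau_*$ and all $\Delta_j=0$.*

We call this limit the *bridge diffusion* of period $\tau_*$.

## 5 Mixing to Equilibrium

Ellipticity does not make a bridge-driven equation mix. On a circle, $d\theta=dZ$ returns to its starting point at the end of every epoch. What excludes this behavior for SGD is that the noise fields are *gradients*, so each of them vanishes somewhere on $\Gamma_1$.

The Cameron–Martin space of $\mathcal C$ consists of the vectors $\mathbb E[\varphi(G)G]$ with $\varphi\in L^2(\nu)$. Averages of $\nu$ over small neighborhoods lie in this space and approximate every element of $\operatorname{supp}\nu$ in $C^\infty$. By compactness of $\Gamma_1$, the space contains smooth $E_1,\dots,E_r$ whose fields $f_i=P\nabla E_i$ are bracket generating.

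Consider the control system $\dot\vartheta=\sum_iu_i(t)f_i(\vartheta)$ on $[0,1]$. Call $u$ *closed* if $\int_0^1u=0$; only closed controls are compatible with pinning. If $\omega>0$, define the *output* of $u$ to be $\big(\vartheta(1),\int_0^1\beta(\vartheta)\big)$, and put

$$\mathcal I=[\beta_-+\omega/8,\ \beta_+-\omega/8],\qquad\mathcal M=\Gamma_1\times\mathcal I.$$

If $\omega=0$, omit the second coordinate here and below, so that $\mathcal M=\Gamma_1$.

**Lemma 5.1.** *For $\theta_0\in\Gamma_1$ and $v_0\in\mathcal M$, there is a smooth map $(\theta,v)\mapsto u_{\theta,v}\in C([0,1];\mathbb R^r)$, defined near $(\theta_0,v_0)$, such that $u_{\theta,v}$ is closed and has output $v$ when started from $\theta$.*

*Proof.* A *pulse* is a multiple of a smooth bump in one coordinate $u_i$. It applies the flow of $f_i$ for a time equal to its integral, which we call its amplitude. The Chow–Rashevskii theorem [16] says that bracket-generating fields on a connected manifold join any two points by finitely many such flows.

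We can also make the endpoint a submersion in the amplitudes. Indeed, countably many smooth endpoint maps cover $\Gamma_1$, so by Sard's theorem one of them has a regular point. Further flows are diffeomorphisms and carry that endpoint to the target.

Write $v_0=(\theta_1,\zeta)$. Let $c_i$ maximize $E_i$ on $\Gamma_1$, so that $f_i(c_i)=0$. Use the following itinerary, with pulses of total duration $\rho$.

1. Go to a minimizer of $\beta$ and rest for time $t_-$.
2. Go to a maximizer of $\beta$ and rest for time $1-\rho-t_-$.
3. For each $i$, go to $c_i$ and apply a pulse in $u_i$ of amplitude $p_i$. This pulse does not move the state.
4. Go to $\theta_1$, submersively in the amplitudes $q$ of this last leg.

For small $\rho$, some $t_-\in(0,1-\rho)$ gives $\int\beta=\zeta$. Choose $p$ so that $\int u=0$. Now $\vartheta(1)$ is submersive in $q$ and independent of $(t_-,p)$. The integral $\int\beta$ has derivative $-\omega$ in $t_-$ and is independent of $p$. Finally, $\partial_p\int u$ is the identity. So $(q,t_-,p)\mapsto(\text{output},\int u)$ is a submersion, and the implicit function theorem gives the claim. ∎

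For one block of (5), define $\zeta\in[\beta_-,\beta_+]$ by

$$\gamma(s)=e^{-4s}\gamma(0)+\alpha\zeta,\qquad\alpha=\tfrac12(1-e^{-4s}).\tag{6}$$

It is the average of $\beta(\theta(t))$ with weight proportional to $e^{4t}$. Put $X=(\theta(s),\zeta)$.

**Lemma 5.2.** *Given $\mathcal J$, there are $s_1,\delta_1,C>0$ such that, if $s\le s_1$, $|\Delta_1|\le\delta_1$ and $Y(0)\in\Gamma_{\mathcal J}$, then*

$$\mathbb P(X\in A)\ge e^{-C/s}\operatorname{vol}(A)^4\qquad\text{for all Borel }A\subseteq\mathcal M.$$

**Proposition 5.3.** *Given $\mathcal J$, there are $s_0,C>0$ with the following property. Let $s\le s_0$. Let $\Delta=(\Delta_j)$ be centered Gaussian with joint covariance at most $sI\otimes\mathcal C$, and suppose $\Delta=0$ if $s<s_0/2$. Write $\mu^\Delta_{y,t}$ for the law of $Y(t)$ given $\Delta$ and $Y(0)=y$. Then*

$$\mathbb E\sup_{y,y'\in\Gamma_{\mathcal J}}W_1(\mu^\Delta_{y,t},\mu^\Delta_{y',t})\le C\exp(-te^{-C/s}).$$

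The supremum is inside the expectation, so the starting points may depend on the contents of future blocks.

Cut each period of the bridge diffusion into $\lceil\tau_*/s_0\rceil$ equal blocks. Proposition 5.3 then bounds the distance between its laws after $j$ periods from any two starting points. Later epoch-end laws are mixtures of these laws. They therefore form a Cauchy sequence, whose limit $\pi_{\tau_*}$ does not depend on the starting point. Let $\bar\pi_{\tau_*}$ be the corresponding law of the direction.

For compact $\mathcal K\subset U$, let $\mathfrak d_{\mathcal K}(k)$ be the supremum of $W_1(\bar w_k,\bar w'_k)$ over two runs of (1) started in $\mathcal K$.

**Theorem 5.4** (Fast equilibrium under reshuffling)**.** *Under Assumptions 2.1–2.3, fix a compact $\mathcal K\subset U$ and $C_0>0$. There is $C$ such that the following holds for all $\tau_0,T>0$. If $\eta\lambda\to0$ with $\eta\le C_0\lambda$, $\lambda\le C_0$ and $n\eta\lambda\ge\tau_0$, then*

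$$\limsup\ \sup_k\ \mathfrak d_{\mathcal K}(k)\le C\exp\big(-Te^{-C(1+1/\tau_0)}\big),$$

*where the supremum is over*

$$\frac{\frac14\ln_+(\lambda/\eta)+T}{\eta\lambda}\le k\le k_{\max}.\tag{7}$$

*If also $n\eta\lambda\to\tau_*<\infty$, then $\lim_{T\to\infty}\limsup\sup W_1(\bar w_k,\bar\pi_{\tau_*})=0$, where the supremum is over $w_0\in\mathcal K$ and epoch ends $k$ in (7).*

The first bound transfers, up to a constant factor, to every network output that is Lipschitz on $\mathbb S$.

## 6 Slow Mixing Below the Threshold

In this section we take $\eta=\lambda$, so that $x_k=w_k$. By (2), other ratios only rescale the initialization.

For small $\tau$, an epoch acts mainly through its mean displacement, which was studied by Smith et al. [7] and Beneventano [8]. Let $\hat b$ be the field (3), with the empirical distribution in place of $\nu$ and with

$$\Psi(y)=\binom n2^{-1}\sum_{0\le j<k<n}(I-hH(y))^{k-1-j}.\tag{8}$$

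We have $\Psi=I+O(nh)$ and $\Psi=P+O(1/(nh))$. Our lower bounds need the fact that deviations from this drift are exponentially rare.

**Lemma 6.1.** *Fix $\mathcal J$ and $T,\delta>0$. There is $c>0$ such that, if $\tau\le c$ and $x_0\in\Gamma_{\mathcal J}$, the following holds with probability at least $1-e^{-c/\tau}$. For every epoch start $k_0\le e^{c/\tau}/h^2$, and every $k\in[k_0,k_0+T/h^2]$ up to the first exit of $|x_k|^4$ from $\mathcal J$,*

$$|x_k-y((k-k_0)h^2)|\le\delta,\qquad\text{where }\dot y=\hat b(y),\quad y(0)=\Phi(x_{k_0}).$$

Call a field on $\Gamma$ *bistable* if it has two asymptotically stable zeros with different directions. By Lemma 2.4, $b_I$ is bistable whenever $\beta$ has two non-degenerate local minima.

**Theorem 6.2.** *Under Assumptions 2.1–2.3, let $\eta=\lambda\to0$.*

*(a) If $\tau\to0$, then $\liminf\mathfrak d_{\Gamma_1}(\lfloor T/(\eta\lambda)\rfloor)\ge\operatorname{diam}\Gamma_1$ for every $T$.*

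*(b) Suppose that one of the following holds:*

- *$b_P$ is bistable and $nh\to\infty$;*
- *$b_I$ is bistable and $nh\to0$;*
- *$b_I$ is bistable and every $\nabla G_i$ is tangent to $\Gamma$ along $\Gamma$.*

*Then there is $c>0$ such that, for all late terms of the sequence with $\tau\le c$, the runs started at the two stable zeros satisfy $W_1(\bar w_k,\bar w_k')\ge c$ for all $k\le e^{c/\tau}/(\eta\lambda)$.*

Fix a compact $\mathcal K$ with $\Gamma_1\subseteq\mathcal K\subset U$. Let $k_{\rm mix}(\varepsilon)$ be the least $k$ such that $\mathfrak d_{\mathcal K}\le\varepsilon$ on $[k,k_{\max}]$.

**Corollary 6.3** (Threshold)**.** *Let $\eta=\lambda\to0$ and $0<\varepsilon<\operatorname{diam}\Gamma_1$. Then*

$$k_{\rm mix}(\varepsilon)=O(1/(\eta\lambda))\quad\Longleftrightarrow\quad\liminf n\eta\lambda>0.$$

*Suppose also that $b_P$ is bistable, that $\mathcal K$ contains the two stable zeros, and that $\varepsilon$ is small. There are $c,C>0$ such that, if $n\eta\lambda\to\tau_*\in(0,c)$, then eventually*

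$$e^{c/\tau_*}\le\eta\lambda\,k_{\rm mix}(\varepsilon)\le e^{C/\tau_*}.$$

Thus $\tau$ plays the role of a temperature. It also changes the equilibrium.

**Corollary 6.4.** *For small $\tau_*$, the law $\bar\pi_{\tau_*}$ has full support in $\Gamma_1$. As $\tau_*\to0$, every weak limit of $\pi_{\tau_*}$ is invariant under the flow of $b_P$.*

**Example 6.5.** We use an anisotropic variant of the model in [1, Section 6.1]. In $\mathbb R^3$, let $L(x)=\bar x_3^2/2$ and $G_i(x)=\langle\epsilon_i,\bar x\rangle$, where $\epsilon_i$ takes the values $\pm2e_1$ and $\pm e_2$ equally often. Then $\Gamma_1$ is the equator, and the noise is tangent to it and spans its tangent line. Our assumptions and those of [1] hold. The function $\beta(\theta)=(\theta_1^2+4\theta_2^2)/2$ has non-degenerate minima at $\pm e_1$, so $b_P=b_I$ is bistable. For $\eta=\lambda\to0$:

- Independent sampling mixes in $O(1/(\eta\lambda))$ steps, by [1].
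- Reshuffling with $n\eta\lambda\to\tau_*$, for small $\tau_*>0$, takes $e^{\Theta(1/\tau_*)}/(\eta\lambda)$ steps.
- Reshuffling with $n=4$ remembers its initialization for $e^{\Omega(1/(\eta\lambda))}$ steps.

Since $b_P$ is a gradient field here, $\bar\pi_{\tau_*}$ concentrates on the critical points of $\beta$ as $\tau_*\to0$.

## 7 Related Work

**Fast Equilibrium Conjecture.** Wang and Wang [4] treated an SDE model with isolated minima. Li, Wang and Yu [1] treated a manifold of minimizers and the discrete algorithm. Li, Wang and Wang [5] removed analyticity and allowed several basins, showing that trajectories remain in their initial basin for exponential time. All of these use independent samples or Brownian noise. Our setting, the rescaling (2) and the form of the norm equation come from [1, 2]. Tracking $\Phi(x_k)$ is the method of Katzenberger [6], brought to SGD by Li, Wang and Arora [3].

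**Sampling without replacement.** Smith et al. [7] found the regularizer behind $b_I$, and Beneventano [8] computed the Hessian-dependent mean displacement of an epoch. We claim no novelty for this drift. Kühn and Rosenow [11] showed that anticorrelated epoch noise reduces weight fluctuations in flat directions. Perko [9] proposed Brownian bridges as a model of epochs, and analyzed an additive-noise equation for strongly convex objectives. Theorem 4.2 derives a bridge-driven equation with state-dependent noise from the algorithm. Emmanouilidis et al. [12] proved ergodicity of the epoch chain for a perturbed version of reshuffled SGD.

**Weight decay per epoch.** Wang and Aitchison [10] observed that the best value of $1/(n\eta\lambda)$ for AdamW is stable across dataset sizes. We do not analyze AdamW, but the same quantity determines our threshold.

**Techniques.** Deriving mixing from controllability is classical; see Shirikyan [17]. Lemma 3.1 combines the martingale of Serfling [20] with the smoothness of $L^p$, as in Pinelis [21]. Proposition 4.1 follows the approach of Kurtz and Protter [19].

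## 8 Conclusion and Future Work

Under Assumptions 2.1–2.3, the order of the data suffices for fast equilibrium once an epoch lasts a constant fraction of $1/(\eta\lambda)$ steps. With shorter epochs, the initialization can be remembered exponentially long.

The upper bound is asymptotic and concerns one basin. Its constants depend on the landscape and the dimension, and we have not matched the two constants in the exponent. The losses are fixed across epochs, so data augmentation, dropout and newly formed mini-batches are not covered. Finding the exact exponent, and treating a mixture of reshuffled and fresh noise, are natural next problems.

## A Omitted Proofs for Sections 2 and 3

We often use the following fact: if $\|X\|_p\le A\sqrt p$ for all $p\ge2$, then $\mathbb Ee^{c|X|^2/A^2}\le2$.

*Proof of Lemma 2.4.* Differentiating $\Phi\circ\Phi=\Phi$ and $|\Phi(x)|^2=|x|^2$ twice at $y$ gives

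$$Q\,\partial^2\Phi[u,v]=\partial^2\Phi[Pu,Pv],\qquad\langle y,\partial^2\Phi[u,v]\rangle=\langle Qu,Qv\rangle.$$

Since $P(I-\Psi)=0$, the first identity gives tangency. Write $g=\nabla G(y)$. Homogeneity gives $\nabla^2G\,y=-g$. So the inner product of $y$ with the integrand in (3) is $\langle(I-\Psi)g,g\rangle+\langle g,\Psi g\rangle=|g|^2$. The last claim follows from $\nabla|\nabla G|^2=2\nabla^2G\,\nabla G$. ∎

*Proof of Lemma 3.1.* For Hilbert-valued $M,d\in L^p$, the function $t\mapsto\|M+td\|_p^2$ has second derivative at most $2(p-1)\|d\|_p^2$. Its first derivative at $0$ vanishes if $\mathbb E[d\mid M]=0$. By induction and Doob's inequality, a martingale started at $0$ with increments $d_k$ satisfies

$$\big\|\max_l|M_l|\big\|_p\le C\sqrt p\,\Big(\sum_k\|d_k\|_p^2\Big)^{1/2}.$$

The sequence $\bar V_k$ is a martingale starting at $\mu$, with increments $(\bar V_k-V_{(k)})/r_{k+1}$. Since $\sum_{j\le k}r_j^{-2}\le2/r_k$, the first claim follows.

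For the second, write $V_{(k)}-\mu=(V_{(k)}-\bar V_k)+(\bar V_k-\mu)$. Apply the martingale inequality to the first part and Hölder's inequality to the second. ∎

*Proof of Lemma 3.2.* Put $\theta_k=\bar x_k$, $\gamma_k=|x_k|^4$, $u_k=h/|x_k|^2$ and $\chi_k=|\nabla L_{\xi_k}(\theta_k)|^2$. Gradients are orthogonal to $x_k$, so

$$\gamma_{k+1}=(1-h^2)^4\gamma_k+2h^2(1-h^2)^2\chi_k+h^4\chi_k^2/\gamma_k,\tag{9}$$

$$\theta_{k+1}=\theta_k-u_k\nabla L_{\xi_k}(\theta_k)+O(u_k^2+u_kh^2).\tag{10}$$

Let $\mathcal K'\subset U\cap\mathbb S$ be a compact neighborhood of $\Gamma_1$ and of all gradient flow trajectories from the allowed initial directions. The function $|\nabla L|^2+\operatorname{tr}\Sigma$ is positive on $\mathcal K'$. Hence eventually $\frac1n\sum_i|\nabla L_i|^2\ge2m_0$ there, for some $m_0>0$.

Put $R_k=\max\{1,(1-h^2)^k|x_0|\}$ and $v_k=h/R_k^2$. Let $\sigma$ be the first $k$ with $\theta_k\notin\mathcal K'$ or $|x_k|<a'R_k$, where $a'>0$ is chosen below. Before $\sigma$, (9) gives $\gamma_k\le R_k^4+C$, so $cv_k\le u_k\le Cv_k$.

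*The norm.* For $k\le k_1+\lceil h^{-2}\rceil$, we have $|x_k|\ge(1-h^2)^k|x_0|\ge c\min(a,1)R_k$. For later $k$, apply Lemma 3.1 to the functions $|\nabla L_i|^2\in\mathcal H$ over the preceding $\lceil h^{-2}\rceil$ steps. The sum

$$h^2\sum_{j<\sigma}\Big(\chi_j-\frac1n\sum_i|\nabla L_i(\theta_j)|^2\Big)$$

over these steps has $L^p$ norm at most $Ch\sqrt p$. With probability tending to one, all such sums up to step $2k_{\max}$ exceed $-m_0$. Then (9) gives $\gamma_k\ge cm_0$ for these $k\le\sigma$. Choose $a'$ below both lower bounds on $|x_k|/R_k$. The norm condition then never triggers $\sigma$, and the bounds on $\gamma_k$ do not involve $\tau_0$.

*The direction.* Cut time into intervals on which $\sum v_k\in[t_1,t_1+1]$. On each interval, $\sum v_k^2\le Ch$. We claim that also $\sum v_k/\sqrt{r_k}\le C\sqrt h$.

Terms with $r_k\ge1/h$ contribute at most $C\sqrt h$. The remaining terms of one epoch contribute at most $2h^{-1/2}$ times the largest $v_k$ in that epoch. These maxima sum to $O(h)$ over the epochs meeting the interval. Indeed, before $k_1$ they grow by a factor at least $e^{2\tau_0}$ per epoch, and after $k_1$ the interval has only $O(1/h)<n$ steps.

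By Lemma 3.1, the partial sums of $u_k\nabla G_{(k)}(\theta_k)1_{k<\sigma}$ on one interval exceed a fixed $\varepsilon$ with probability at most $2e^{-c/h}$. There are $O(1/h+k_{\max})$ intervals, so with probability tending to one this never happens. By (10) and Gronwall's inequality, on each interval $\theta_k$ then follows gradient flow for a time at least $ct_1$, with error $O(\varepsilon+h)$.

We may assume that $\delta$ is small. Choose $\delta'$ so that the flow from the $\delta'$-neighborhood of $\Gamma_1$ stays within $\delta/2$ of $\Gamma_1$. Choose $t_1$ so that, after time $ct_1$, the flow from this neighborhood and from the initial directions stays within $\delta'/2$. Finally choose $\varepsilon$ small. By induction, $\sigma$ does not occur, every interval ends within $\delta'$ of $\Gamma_1$, and every interval after the first stays within $\delta$. The first interval ends by step $k_1+O(1/h)$. It also stays within $\delta$ if $\theta_0\in\Gamma_1$. ∎

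## B Omitted Proof for Section 4

We use Hoeffding's theorem [14] in the following form. Let $\pi$ be a uniform permutation, and suppose the entries $a_{ki}$ tend uniformly to zero. If the variance of $\sum_ka_{k\pi(k)}$ converges, then the centered sum has a Gaussian limit. By the Cramér–Wold device, this applies jointly to finitely many coordinates of finitely many sums $h\sum G_{(k)}$ of $O(h^{-2})$ consecutive terms. The centered sums are tight in $\mathcal H$, because Lemma 3.1 bounds them in a higher Sobolev space. So the convergence holds in $\mathcal H$.

*Proof of Proposition 4.1.* By (9), $|x_k|$ is bounded above and below for $O(h^{-2})$ steps. Put $Y_k=\Phi(x_k)$. Near $\Gamma$, Taylor's formula, $\partial\Phi\nabla L=0$ and $\partial\Phi(x)x=\Phi(x)$ give

$$Y_{k+1}-Y_k=-hF(x_k)G_{(k)}-h^2Y_k+\tfrac12h^2\partial^2\Phi(x_k)[\nabla L_{\xi_k},\nabla L_{\xi_k}]+O(h^3).\tag{11}$$

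Let $z_k=(hG_{(k)},\,h^2G_{(k)}\otimes G_{(k)},\,h^2)$ and $d_k=\operatorname{dist}(x_k,\Gamma)$. Then (11) has the form

$$Y_{k+1}-Y_k=(\mathbb F(Y_k)+\mathcal E_k)z_k+\rho_k.\tag{12}$$

Here $\mathbb F$ is operator valued, and is bounded and Lipschitz after a cutoff. The error $\mathcal E_k=O(d_k)$ is predictable, and $\rho_k=O(h^2(h+d_k))$. So $\max|\mathcal E_k|$ and $\sum|\rho_k|$ tend to zero in probability. Writing $\mathbb E_k$ for expectation given the past, put $a_k=|\mathbb E_kz_k|+\mathbb E_k|z_k|^2$. Each block has mean $O(h)$, so Lemma 3.1 gives $\mathbb E\sum a_k\le C$.

*Stability.* Let $Y'$ solve (12) from the same point, with errors $\mathcal E',\rho'$. Put $N_k=Y_k-Y_k'-\sum_{j<k}(\rho_j-\rho'_j)$. Stop when one of $|\mathcal E_k|$, $|\mathcal E_k'|$, $\sum_{j<k}|\rho_j|$ and $\sum_{j<k}|\rho_j'|$ exceeds $\varepsilon$. Before that time,

$$\mathbb E_k\big(|N_{k+1}|^2+\varepsilon^2\big)\le(1+Ca_k)\big(|N_k|^2+\varepsilon^2\big).$$

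Thus the stopped process $(|N_k|^2+\varepsilon^2)e^{-C\sum_{j<k}a_j}$ is a supermartingale starting at $\varepsilon^2$. Its maximal inequality shows that $\max|Y_k-Y'_k|$ is small in probability whenever the errors are, uniformly in $h$.

*Euler approximation.* Let $Y'$ be the scheme that freezes $\mathbb F$ on time intervals of length $1/J$, where time is $kh^2$. By Lemma 3.1, the oscillation of $\sum z_k$ on one such interval has fourth moment $O(J^{-2})$. So the errors of this scheme vanish in probability as $J\to\infty$, uniformly for small $h$.

For fixed $J$, the grid values of $Y'$ are continuous functions of finitely many increments of $\sum z_k$. By Hoeffding's theorem and Lemma 3.1, these increments converge jointly to those of $(Z(t),t\mathcal C,t)$. The limit is the Euler scheme for (4). The same stability argument, with Itô's formula, shows that this scheme converges to $Y$. Letting $h\to0$ and then $J\to\infty$ finishes the proof. ∎

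## C Omitted Proofs for Section 5

### C.1 Estimates for one block

Rescale a block of length $s\le1$ to $[0,1]$. Then $Z(t)=t\Delta+\sqrt sB(t)$, where $B$ is a standard bridge with covariance $\mathcal C$. We have $dB=d\widetilde B-B\,dt/(1-t)$ for a Brownian motion $\widetilde B$. The variable $V=\int_0^1|B(t)|\,dt/(1-t)$ is an almost surely finite seminorm of a Gaussian process. By Fernique's theorem [15], it has Gaussian tails.

For a bounded closed control $u$, replace $Z$ by $Z-\sqrt{\gamma(0)}\int_0^t\sum_iu_iE_i$. Equation (5) becomes $d\gamma=s(2\beta-4\gamma)dt$ and

$$d\theta=\frac s\gamma a(\theta)\,dt-\frac{F(\theta)}{\sqrt\gamma}\big(\Delta\,dt+\sqrt s\,dB\big)+\sqrt{\frac{\gamma(0)}\gamma}\sum_iu_if_i(\theta)\,dt.$$

Stochastic integrals of bounded integrands against $B$ have all moments, and $\gamma-\gamma(0)=O(s)$. Gronwall's inequality therefore gives, for the controlled path $\vartheta$,

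$$\big\|\sup_t|\theta(t)-\vartheta(t)|\big\|_p\le C_p(\sqrt s+|\Delta|).\tag{13}$$

Next take two solutions with the same $B$ and $\Delta$, and with controls $u,u'$. Put $\Lambda=|\theta-\theta'|^2+|\gamma-\gamma'|^2+\sup|u-u'|^2$. By Itô's formula, the drift of $\Lambda^p$ is at most $C_p(1+|\Delta|+|B|/(1-t))\Lambda^p$. Hence $\mathbb E[\Lambda(t)^pe^{-C_p(1+|\Delta|+V)}]\le\Lambda(0)^p$, and Cauchy–Schwarz gives

$$\sup_t\|\Lambda(t)^{1/2}\|_p\le C_pe^{C_p|\Delta|}\Lambda(0)^{1/2}.\tag{14}$$

Finally, let $u=0$ and $\Delta=0$. Since $B(1)=0$, we may subtract from the integrand of $dB$ its initial value. By (13), what remains is $O(\sqrt s)$ in every $L^p$. In the original time scale, this gives

$$\mathbb E|\theta(s)-\theta(0)|\le Cs,\qquad\mathbb E\sup_{t\le s}|\theta(t)-\theta(0)|^4\le Cs^2.\tag{15}$$

*Proof of Lemma 5.2.* Let $m=\dim\mathcal M$. Fix a family from Lemma 5.1, with $v$ ranging over a coordinate cube $\mathcal Q$. Let $X(v)$ be the value of $X$ after the shift by $u_{\theta(0),v}$. The weight defining $\zeta$ is $1+O(s)$, so (13) and (14) give

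$$\|X(v)-v\|_{2m}\le C(\sqrt s+|\Delta|),\qquad\|X(v)-X(v')\|_{2m}\le C|v-v'|.$$

By the difference quotient characterization of Sobolev spaces, $X(\cdot)$ has a continuous version in $W^{1,2m}(\mathcal Q)$, with $\mathbb E\int_{\mathcal Q}|\partial X|^{2m}\le C$. Apply the interpolation inequality

$$\sup|\varphi|\le C\|\varphi\|_{L^{2m}(\mathcal Q)}^{1/2}\|\varphi\|_{W^{1,2m}(\mathcal Q)}^{1/2}$$

to $\varphi(v)=X(v)-v$. For small $s_1$ and $\delta_1$, with probability at least $1/2$ the map $X(\cdot)$ is uniformly close to the identity. By Brouwer's theorem, it then covers the concentric open cube $\mathcal Q'$ of half the size.

Morrey's inequality on a subcube $q$ gives

$$\operatorname{vol}X(q)\le C(\operatorname{diam}X(q))^m\le C\operatorname{vol}(q)^{1/2}\Big(\int_q|\partial X|^{2m}\Big)^{1/2}.$$

Let $A\subseteq\mathcal Q'$ be open, and decompose $X^{-1}(A)$ into dyadic cubes. Sum this inequality over them and take expectations, using Cauchy–Schwarz both times. We obtain

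$$\tfrac12\operatorname{vol}(A)\le C\Big(\int_{\mathcal Q}\mathbb P(X(v)\in A)\,dv\Big)^{1/2}.$$

Because the control is closed, the shift of $B$ lies in the Cameron–Martin space of the bridge. Its squared norm is at most $C/s$. By the Cameron–Martin formula [15], the shifted law has a density with second moment at most $e^{C/s}$. The shifted and unshifted solutions are the same functional of their driving paths, being limits of the same Euler scheme. Hence

$$\mathbb P(X(v)\in A)\le e^{C/s}\,\mathbb P(X\in A)^{1/2}.$$

This proves the bound for open $A\subseteq\mathcal Q'$, and outer regularity extends it to Borel sets. By compactness, finitely many families cover all pairs of a starting direction and a target in $\mathcal M$. One of the corresponding cubes contains a fixed fraction of the volume of any given $A$. ∎

### C.2 Coupling

*Proof of Proposition 5.3.* Condition on $\Delta$ and take $s_0\le s_1$. A *cell* consists of $\lceil s_0/(2s)\rceil$ blocks, so its length lies in $[s_0/2,s_0]$. A cell with several blocks has all $\Delta_j=0$. A *window* consists of $N+1$ cells, where $N=\lceil2T_0/s_0\rceil$ and $T_0$ is chosen below. Call a window *good* if $|\Delta_j|\le\delta_1$ for all its blocks. Suppose first that $\omega>0$.

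*Step 1: steering the norm.* Call a cell *high* if $\zeta\ge\beta_-+2\omega/3$ in each of its blocks, and *low* if $\zeta\le\beta_-+\omega/3$ in each. In a good window, each event has probability at least $e^{-C/s}$ from every starting point.

To see this for high cells, choose $\delta$ so that $\beta\ge\beta_-+2\omega/3$ within $\delta$ of a maximizer $\theta_+$. By Lemma 5.2, with probability at least $e^{-C/s}$ the first block has the required $\zeta$ and ends within $\delta/3$ of $\theta_+$. By (15) and Markov's inequality, the remaining blocks leave the $\delta$-ball with probability at most $C(s_0/s)(s/\delta+s^2/\delta^4)$. This is below $1/2$ for small $s_0$. Low cells are treated in the same way.

*Step 2: aligning two norms.* Run two copies independently through a good window, labeled so that $\varrho=\gamma-\gamma'\le0$ initially. With probability at least $e^{-C/s}$, the first $N$ cells are high for the first copy and low for the second. On this event, (6) gives

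$$\alpha\omega/3\le\varrho_{j+1}-e^{-4s}\varrho_j\le\alpha\omega.$$

The lower bound makes $\varrho$ positive within a time $T_0$ that depends only on $\omega$ and $\mathcal J$. At the block where the sign changes, the upper bound shows that one of the two endpoints satisfies

$$e^{-4s}|\varrho|\le\alpha\omega/2.\tag{16}$$

*Step 3: meeting.* Stop at the first block boundary where (16) holds. By (6), the two norms agree after one more block exactly when $\zeta'-\zeta=e^{-4s}\varrho/\alpha$. This shift is at most $\omega/2$ in size, while $\mathcal I$ has length $3\omega/4$. So, in common coordinates, the two transition laws $\mu,\mu'$ both obey Lemma 5.2 on a set of volume at least $v_*=\operatorname{vol}(\Gamma_1)\omega/4$. For every Borel set $A$,

$$\mu(A)+\mu'(A^c)\ge e^{-C/s}(v_*/2)^4.$$

A maximal coupling makes the copies meet with at least this probability, after which we run them together. Thus each good window couples the copies with probability at least $e^{-C/s}$, uniformly in their states.

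*Step 4: counting good windows.* Only the case of one block per cell needs an argument. Any $j$ of the increments become independent $N(0,s\mathcal C)$ vectors after adding an independent centered Gaussian vector. By Jensen's inequality and Fernique's theorem, they satisfy $\mathbb E\exp(c\sum|\Delta_i|^2/s)\le2^j$. So at least half of $\ell$ given windows are bad with probability at most

$$2^\ell\big(2(N+1)e^{-c\delta_1^2/s_0}\big)^{\lceil\ell/2\rceil}\le e^{-\ell},$$

provided $s_0$ is small. Windows have bounded length, so $\ell\ge ct-1$ of them fit before time $t$. The quantity to be bounded is at most $Ce^{-\ell}+C(1-e^{-C/s})^{\ell/2}$, as required.

*The case $\omega=0$.* Take $T_0=1$. Now $\gamma$ is deterministic. Copies with equal norms couple in each good window directly by Lemma 5.2, and Step 4 applies.

For general starting points, consider the last $j=\lfloor c't\rfloor$ blocks up to time $t$. For small $c'$ they begin after time $t/2$, when the norms differ by at most $Ce^{-2t}$. Start a third copy at that moment, with the norm of the first copy and the direction of the second. By (14), its $W_1$ distance from the second copy at time $t$ is at most $Ce^{-2t}\prod_i(Ce^{C|\Delta_i|})$, where the product is over these blocks. By the moment bound in Step 4, this has expectation at most $Ce^{-2t}C^j\le Ce^{-t}$ for small $c'$. The third copy has at least $cst-C$ windows in which to couple with the first. The factor $s$ is absorbed into $e^{-C/s}$. ∎

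### C.3 Return to the algorithm

*Proof of Theorem 5.4.* Take $\mathcal J$ from Lemma 3.2 and $s_0$ from Proposition 5.3. Choose initializations and times $k$ that attain the limit superior along a subsequence. Drive both runs with the same permutations.

Cut each epoch into $\lceil\tau/s_0\rceil$ blocks whose sizes differ by at most one. Along a further subsequence, $h^2$ times the block size converges to some $s\in[\min(\tau_0,s_0/2),s_0]$. If $s<s_0/2$, the blocks are eventually whole epochs.

We have $k_1h^2\le\frac14\ln_+(\lambda/\eta)+C$. So there is a constant $T_1$ such that all blocks meeting $[k-(T-T_1)/h^2,k]$ lie in the range of Lemma 3.2. For $T\le T_1$ the theorem is trivial. Otherwise there are boundedly many such blocks, and we may assume that their number is constant.

Let $\mathcal G$ be generated by the indices used before these blocks and by the unordered contents of each of them. Given $\mathcal G$, the orders within the blocks are independent and uniform. We also have the following limits.

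- The block sums $h\sum G$ converge jointly to a centered Gaussian $\Delta$, by Hoeffding's theorem. Within one epoch the limiting covariances are $(s\,1_{i=j}-s^2/\lim\tau)\mathcal C$, along a subsequence on which $\tau$ converges in $(0,\infty]$. Different epochs are independent. So the joint covariance is at most $sI\otimes\mathcal C$, and $\Delta=0$ if $s<s_0/2$.
- The block second moments converge to $\mathcal C$ in probability, by Lemma 3.1.
- By Lemma 3.2, the two states at the start of the first block are tight, with limits in $\Gamma_{\mathcal J}$. For each run, $\mathbb E[1\wedge\max_j\operatorname{dist}(x_j,\Gamma)\mid\mathcal G]\to0$ in probability, where the maximum is over these blocks.

By Skorokhod's representation, we may assume along a subsequence that all these quantities converge almost surely. We may also assume that the time from the start of the first block to $k$ converges to some $t\ge T-T_1$. By Proposition 4.1, the conditional laws of $x_k$ and $x_k'$ converge to $\mu^\Delta_{y,t}$ and $\mu^\Delta_{y',t}$, for random $y,y'\in\Gamma_{\mathcal J}$. Convexity of $W_1$, bounded convergence and Proposition 5.3 give

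$$\limsup W_1(\bar x_k,\bar x'_k)\le C\exp\big(-(T-T_1)e^{-C/s}\big).$$

Since $1/s\le1/\tau_0+2/s_0$, this is the first claim.

For the second claim, fix $j$ and take the $j$ epochs before $k$ as blocks. For large $T$ they lie in the range of Lemma 3.2. The same argument shows that every limit law of $x_k$ is a mixture of laws of the bridge diffusion after $j$ periods, started in $\Gamma_{\mathcal J}$. These laws converge uniformly to $\pi_{\tau_*}$ as $j\to\infty$. ∎

## D Omitted Proofs for Section 6

*Proof of Lemma 6.1.* Within an epoch the norm changes by $O(\tau)$, so all estimates below take place on a fixed compact set.

*Step 1: distance from $\Gamma$.* Index the steps of one epoch by $0,\dots,n$. Put

$$S_k=\sum_{j<k}G_{(j)},\qquad R=h\big(1+\max_k|S_k|\big),\qquad\kappa=\min(1,nh).$$

Lemma 3.1 gives $\|R\|_p\le C\sqrt{p\tau}$. The corrected iterate $\tilde x_k=x_k+h\nabla S_k(x_k)$ equals $x_k$ at both ends of the epoch. It satisfies

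$$\tilde x_{k+1}=\tilde x_k-h\nabla L(\tilde x_k)+O(hR).$$

Near $\Gamma$, a gradient step multiplies the distance to $\Gamma$ by at most $1-ch$. So if $d=\operatorname{dist}(x_0,\Gamma)$ and $R$ are below a small constant,

$$\max_k\operatorname{dist}(x_k,\Gamma)\le d+CR,\qquad\operatorname{dist}(x_n,\Gamma)\le e^{-c\kappa}d+C\kappa R.\tag{17}$$

*Step 2: size of an epoch.* Condition on $x_0$ and put $y=\Phi(x_0)$. Fix a small $r_0>0$. Let $\sigma$ be the first $k$ with $|x_k-y|>r_0$, capped at $n$. Define

$$\delta_k=(x_k-y)1_{k<\sigma},\qquad M=\max_{k\le\sigma}|x_k-y|,\qquad R'=\max_{l\le\sigma}\Big|h\sum_{k<l}F(x_k)G_{(k)}\Big|.$$

Lemma 3.1 gives $\|R'\|_p\le C\sqrt{p\tau}$. By (11) and (17), $M\le C(d+R+R'+\tau)$; this is trivial if $R$ is not small. So, for $d$ below a small constant $r_1$,

$$\|M\|_p\le C(d+\sqrt{p\tau}),\qquad\mathbb P(\sigma<n)\le Ce^{-c/\tau}.$$

Since $S_n=0$, on $\{\sigma=n\}$ equation (11) gives $\Phi(x_n)-y=\mathcal X+O(\tau(M+h))$, where

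$$\mathcal X=-h\sum_{k<n}\big(F(y+\delta_k)-F(y)\big)G_{(k)}-\tau y+\frac{h^2}2\sum_i\partial^2\Phi(y)[\nabla G_i,\nabla G_i].$$

By Lemma 3.1,

$$\|\mathcal X\|_p\le C(d\sqrt{p\tau}+p\tau).\tag{18}$$

*Step 3: mean of an epoch.* Define the predictable linearization

$$\ell_k=(I-hH)^k\delta_0-h\sum_{j<k}(I-hH)^{k-1-j}\nabla G_{(j)}(y).$$

We claim that $\|\delta_k-\ell_k\|_4\le C(d^2+\tau)$. On $\{k<\sigma\}$, expand $\nabla L$ in (2) and use $h\sum_j|(I-hH)^jQ|\le C$. This gives

$$Q(\delta_k-\ell_k)=-h\sum_{j<k}(I-hH)^{k-1-j}Q\big(\nabla G_{(j)}(y+\delta_j)-\nabla G_{(j)}(y)\big)+O(M^2+\tau).$$

On the same event, $P\delta_k=\Phi(x_k)-y+O(M^2)$. So (11) gives

$$P(\delta_k-\ell_k)=-h\sum_{j<k}\big(F(y+\delta_j)-F(y)\big)G_{(j)}+O(M^2+\tau).$$

By Lemma 3.1, both sums have $L^4$ norm at most $C\sqrt\tau(d+\sqrt\tau)$. The event $\{k\ge\sigma\}$ contributes at most $\|\ell_k\|_8\,\mathbb P(\sigma<n)^{1/8}\le C\tau$. This proves the claim.

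By Lemma 3.1 again, replacing $F(y+\delta_k)-F(y)$ with $\partial F(y)[\ell_k]$ changes $\mathbb E\mathcal X$ by at most $C\sqrt\tau(d^2+\tau)$. We have $\mathbb EG_{(k)}=0$ and, for $j\ne k$,

$$\mathbb E[G_{(j)}\otimes G_{(k)}]=-\frac1{n(n-1)}\sum_iG_i\otimes G_i.$$

So the modified first term of $\mathcal X$ has mean $-\frac{\tau}{2n}\sum_i\partial F(y)[\Psi\nabla G_i]G_i$, with $\Psi$ as in (8). Comparing with (3),

$$|\mathbb E\mathcal X-\tau\hat b(y)|\le C\sqrt\tau(d^2+\tau).\tag{19}$$

The field $\hat b$ is locally Lipschitz, uniformly in $n$ and $h$. Indeed, $(I-hH)^j=P+Q(I-h(H+P))^j$. The matrix $H+P$ is positive definite, so the last power has derivative $O(jh(1-ch)^{j-1})=O(1)$.

*Step 4: summing epochs.* Give the quantities above an epoch index $e$, and fix a small $r>0$. Stop when $d_e>r_1$ or $|x|^4$ leaves $\mathcal J$. Each of the following events has probability at least $1-Ce^{-c/\tau}$:

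- For a given epoch, $R_e,R_e'\le r$.
- For $\lceil1/\tau\rceil$ given consecutive epochs, $\sum R_e^2\le C$. This holds because the $R_e$ are independent and $\mathbb Ee^{cR_e^2/\tau}\le2$.

Assume these events throughout the time horizon. Since $d_0=0$, (17) gives $d_e,M_e\le Cr$, so no epoch is stopped early. By Cauchy–Schwarz, it also gives

$$d_e^2\le C\kappa\sum_{j<e}e^{-c\kappa(e-1-j)}R_j^2.$$

Hence $\sum(d_e^2+\tau)\le C_T$ over any $\lceil T/\tau\rceil$ consecutive epochs.

Expanding the exponential and using (18), each coordinate $\mathcal X'$ of the centered variable $\mathcal X_e$ satisfies, given the earlier epochs,

$$\mathbb Ee^{z\mathcal X'}\le\exp\big(Cz^2\tau(d_e^2+\tau)\big)\qquad\text{for }|z|\le c/\tau.$$

Apply the maximal inequality to the resulting exponential supermartingale, with $z=\pm c_Tr/\tau$. Outside an event of probability $Ce^{-c/\tau}$, all centered partial sums over $\lceil T/\tau\rceil$ epochs from a given start are at most $Cr$.

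By (19), the points $\Phi(x)$ at epoch ends then follow the Euler scheme for $\hat b$, with accumulated error $O(r+\sqrt\tau)$. Gronwall's inequality and $M_e\le Cr$ give the stated accuracy once $r$ and then $\tau$ are small. A union bound over $O(e^{c'/\tau}/\tau)$ epochs, with $c'$ small, completes the proof. ∎

*Proof of Theorem 6.2.* (a) Send a point of $\Gamma_1$ to the direction of its $\hat b$-trajectory at time $T$. This map is homotopic to the identity of the closed manifold $\Gamma_1$. It has degree one modulo 2, so it is onto. Choose two initializations whose images are at distance $\operatorname{diam}\Gamma_1$. By (9), the norms stay in a fixed compact interval up to time $T$. Now apply Lemma 6.1 with arbitrarily small $\delta$.

(b) In each case, $\hat b$ converges locally uniformly to the bistable field. In the third case this is because $\Psi\nabla G_i=\nabla G_i$.

Let $y_*$ be one of the stable zeros, and let $\delta$ be small. Choose a closed ball $\mathcal B\subset\Gamma$ around $y_*$ and a time $T$ such that trajectories from $\mathcal B$ stay within $\delta$ of $y_*$, and lie in the concentric ball of half the radius after time $T$. Apply Lemma 6.1 with horizon $T+1$ and sufficiently high accuracy.

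If $\Phi(x_{k_0})\in\mathcal B$, the iterates stay within $2\delta$ of $y_*$ until the first epoch end after a further time $T$. At that moment $\Phi(x_k)\in\mathcal B$ again. By induction, with probability at least $1-e^{-c/\tau}$, the run stays within $2\delta$ of $y_*$ for $e^{c/\tau}/h^2$ steps. The two zeros have different directions, which gives the claim. ∎

*Proof of Corollary 6.3.* Sufficiency, and the upper bound with $\tau_0=\tau_*/2$, follow from Theorem 5.4. Necessity follows from Theorem 6.2(a) along a subsequence with $\tau\to0$. The lower bound follows from Theorem 6.2(b), because $nh=\tau/h\to\infty$. ∎

*Proof of Corollary 6.4.* By (14), the one-period transition kernel is Feller, so $\pi_{\tau_*}$ is invariant for it. Lemma 5.2 with $s=\tau_*$ gives full support.

For fixed $\tau_*$, let $n\to\infty$ with $h^2=\tau_*/n$, repeating samples if necessary. Then $\hat b\to b_P$. By Theorem 4.2 and Lemma 6.1, the bridge diffusion converges in probability to the flow of $b_P$ as $\tau_*\to0$, uniformly on $\Gamma_{\mathcal J}$ and on bounded time intervals. Passing to the limit in the invariance of $\pi_{\tau_*}$ under $\lfloor t/\tau_*\rfloor$ periods gives invariance under the time-$t$ flow. ∎
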